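\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\nd}{\mathcal{N}}
\newcommand{\mb}{\bar m}
\newcommand{\Tw}{T^{\star}_{\max}}
\newcommand{\Tb}{T^{\star}_{\min}}

\begin{document}
\title{Exact Communication Times of Greedy Algorithms for Every Number of Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the time that a network of $n$ agents needs to execute the sequential greedy algorithm when decisions are relayed one hop per time step. Konda, Grimsman and Marden showed that this time is at most $2n-4$ under the best ordering of the agents and at most $\floor{n^2/2}-1$ under the worst. Both values are attained on trees, and neither reflects the benefit of additional links. In this work, we determine both quantities exactly for every number of agents $n$ and every number of links $m$. Under the worst ordering, each link beyond a spanning tree saves exactly two time steps until about a quarter of all possible links are present. Past that point the exact value follows a staircase law. As a consequence, every ordering on every network with $m$ links runs in linear time if and only if $O(n^{3/2})$ links are missing.
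\end{abstract}

\section{Introduction}
\label{sec:intro}

Teams of sensors, robots or processors often have to choose their actions jointly in order to maximize a shared objective. Exact optimization is usually out of reach, and the sequential greedy algorithm is a standard substitute. The agents are placed in an order, and each responds optimally to the choices of its predecessors. For monotone submodular objectives, any order secures half of the optimal value \cite{fnw}.

On a network, consecutive agents need not be neighbors, so the order affects the running time. The main theorem of Konda, Grimsman and Marden \cite{kgm} quantifies this effect. Over all connected networks of $n$ agents, the largest communication time is $2n-4$ for the best ordering and $\floor{n^2/2}-1$ for the worst. The extremal networks are the star and the line, which have the fewest links possible. Most networks have more, and this raises two questions:
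\begin{enumerate}
\item What communication time is guaranteed by $m$ links, wherever they are placed?
\item How many links are needed before the ordering can affect the time by only a constant factor?
\end{enumerate}
We answer the first question exactly for all $n$ and $m$, and the second follows. The theorem of \cite{kgm} is the case $m=n-1$. For $n\ge4$, both of its bounds are strictly improved on every network that is not a tree.

The closest earlier work is in graph theory, where the best and worst times are called the \emph{traceable number} and the \emph{upper traceable number}. The bounds $2n-4$ and $\floor{n^2/2}-1$ appear in \cite{soz} and \cite{oz}. The upper traceable number of a tree is computed in \cite{ozs}. It is at most $\floor{n^2/2}-3$ for trees other than the line \cite{oz}, and the line remains the unique maximizer for more general communication patterns \cite{dzurik}. In the multi-agent literature, \cite{xt} extends the directed analysis of \cite{kgm} to account for message sizes. We know of no earlier sharp bound on the upper traceable number in terms of $n$ and $m$.

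Such bounds are classical for the diameter \cite{ore} and for the sum of all distances \cite{soltes}. In fact, a path attached to a clique maximizes every nondecreasing function of the sorted list of distances (see \cite{dankelmann}). The communication time is not such a function, and these \emph{path-complete} graphs are not always extremal for it. We nevertheless borrow them as building blocks, along with the idea of inducting by deleting vertices that do not disconnect the graph \cite{soltes}. Our main contribution is the result for the worst ordering. The result for the best ordering is a short consequence of \cite{soz} and a theorem of Kopylov \cite{kopylov,bgls}.

Section \ref{sec:model} sets up the model and Section \ref{sec:main} states the results. Section \ref{sec:sub} applies them to submodular maximization, and Section \ref{sec:conc} concludes. The longer proofs are in the Appendix.

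\section{Model}
\label{sec:model}

We use the model of \cite{kgm}. The agents are the $n\ge3$ vertices of a connected, undirected, simple graph $G$ with vertex set $V$ and $m$ edges, also called links. Given an ordering $\pi=(v_1,\dots,v_n)$, agent $v_i$ selects the action that maximizes a global objective $\mathrm W$, given the actions of $v_1,\dots,v_{i-1}$ and with all later agents opting out. It then sends the actions chosen so far to $v_{i+1}$ along a shortest path. Each hop takes one time step and computation is instantaneous.

We call the pairs $v_iv_{i+1}$ the \emph{handoffs} of $\pi$. The \emph{length} of a handoff is the graph distance $d(v_i,v_{i+1})$, and the communication time is
\begin{equation}
T(G,\pi)=\sum_{i=1}^{n-1}d(v_i,v_{i+1}).
\end{equation}
Its minimum and maximum over $\pi$ are $T_{\min}(G)$ and $T_{\max}(G)$. The quantities studied in this paper are
\begin{align}
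\Tb(n,m)&=\max_G\ T_{\min}(G),\\
\Tw(n,m)&=\max_G\ T_{\max}(G),
\end{align}
where $G$ ranges over connected graphs with $n$ vertices and $m$ edges. Deleting an edge never shortens a distance, so both are nonincreasing in $m$.

We write $s=m-n+1$ for the number of links beyond a spanning tree and $\mb=\binom n2-m$ for the number of missing links. For $0\le k\le n-2$, let
\begin{equation}
m_k=\binom{n-k}{2}+k .
\end{equation}
This is the number of edges of a clique on $n-k$ vertices with a tail of $k$ further vertices. We note that $m_k-m_{k+1}=n-k-2$ and
\begin{equation}\label{eq:mk}
\binom n2-m_k=\binom k2+k(n-k-1).
\end{equation}

\section{Main Results on Communication Time}
\label{sec:main}

\subsection{Motivating Example}

Consider the line $z_2,z_1,o,x_1,x_2,x_3$ with the ordering $(x_1,z_1,x_2,z_2,x_3,o)$. The time is $2+3+4+5+3=17$, the largest possible for six agents. Adding the link $x_1x_3$ lowers it to $15$, and adding $z_2o$ as well lowers it to $13$. We will see that no placement of these links, under any ordering, does worse.

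This rate of two steps per link cannot continue. Remove a path on six vertices from the complete graph and order the agents along that path. The network has ten links and the time is still $10$. Table \ref{tab:six} lists the exact values, and shows that the tenth link does not improve the guarantee at all.

\begin{table}[ht]
\centering
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{c|ccccccccccc}
$m$&5&6&7&8&9&10&11&12&13&14&15\\ \hline
$\Tw$&17&15&13&11&10&10&9&8&7&6&5\\
$\Tb$&8&7&6&6&6&5&5&5&5&5&5
\end{tabular}
\caption{The values given by Theorems \ref{thm:worst} and \ref{thm:best} for $n=6$. The bounds of \cite{kgm} are the first column.}
\label{tab:six}
\end{table}

\subsection{Communication Run-time Characterizations}

The main theorem determines the guarantee under the worst ordering.

\begin{thm}\label{thm:worst}
Let $n\ge3$ and $n-1\le m\le\binom n2$.

(a) If $s\le\binom{\floor{n/2}}{2}$, then
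\begin{equation}\label{eq:sparse}
\Tw(n,m)=\floor{n^2/2}-1-2s .
\end{equation}

(b) Otherwise, let $t$ be the largest index with $m_t\ge m$ and let $j=m_t-m$. Then
\begin{equation}\label{eq:dense}
\Tw(n,m)=n-1+\max\{\Phi,\Psi\},
\end{equation}
where $\Psi$ is omitted if $t=0$ and
\begin{align*}
\Phi&=t(t+1)+j+\min\{j,t\},\\
\Psi&=t(t-1)+n-2+\min\{j,1\}.
\end{align*}
In both cases, the maximum is attained by a graph that has a Hamiltonian path.
\end{thm}
\begin{proof}
See the Appendix.
\end{proof}

In part (b), the terms $\Phi$ and $\Psi$ come from cliques with tails of length $t$ and $t-1$, where links are removed from the clique along the ordering. These removals matter. For $n=6$ and $m=11$, the path-complete graph has $T_{\max}=7$, whereas $\Tw(6,11)=9$.

The upper bounds rest on an estimate that is specific to the network. We call two vertices \emph{far} if their distance in $G$ is at least $3$. A \emph{cluster} is a set of vertices containing no far pair (a $2$-clique in the sense of \cite{luce}). Let $\kappa$ be the number of vertices outside a largest cluster.

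\begin{prop}\label{prop:cluster}
Let $G$ be connected with $n\ge2$ vertices, and let $k$ be an integer with $0\le k\le\min\{\kappa,(n-1)/2\}$. Then
\begin{equation}\label{eq:cluster}
T_{\max}(G)\le2\mb-2k(n-k-1)+2n-3 .
\end{equation}
\end{prop}
\begin{proof}
See the Appendix.
\end{proof}

We now turn to the best ordering. For $2\le l\le n-2$, define
\begin{equation*}
g(l)=\max_{r\in\{1,\floor{l/2}\}}\Big\{\binom{l+1-r}{2}+r(n-l-1+r)\Big\}.
\end{equation*}
Kopylov's theorem \cite{kopylov,bgls} states that a connected graph on $n$ vertices with more than $g(l)$ edges contains a path with $l+1$ edges.

\begin{thm}\label{thm:best}
Let $\lambda$ be the smallest $l\in\{2,\dots,n-2\}$ with $g(l)\ge m$, and let $\lambda=n-1$ if there is none. Then
\begin{equation}
\Tb(n,m)=2n-2-\lambda .
\end{equation}
\end{thm}
\begin{proof}
The graph $G$ has a path with $\lambda$ edges, by connectivity if $\lambda=2$ and by Kopylov's theorem otherwise. As in \cite{soz}, extend this path to a spanning tree, and traverse the tree using the path edges once and all other edges twice. Ordering the vertices by first visit gives $T_{\min}(G)\le2n-2-\lambda$.

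The reverse inequality is trivial if $\lambda=n-1$. Otherwise, let $r$ attain $g(\lambda)$ and consider Kopylov's extremal graph. It has $r$ hubs adjacent to all vertices, a clique on $\lambda+1-2r$ other vertices, and $n-\lambda-1+r$ vertices adjacent only to the hubs. It has $g(\lambda)\ge m$ edges, and removing the hubs leaves $n-\lambda+r$ components. A walk through all vertices therefore makes at least $n-\lambda+r-1$ visits to hubs and at least $n-r$ other visits. Hence it takes at least $2n-2-\lambda$ steps, and monotonicity in $m$ finishes the proof.
\end{proof}

\subsection{The Gap Between Orderings}

Theorem \ref{thm:worst} also determines how much a poor ordering can cost on a single network, which answers the second question.

\begin{cor}
Over connected graphs with $n$ vertices and $m$ edges, the maximum of $T_{\max}(G)/T_{\min}(G)$ is $\Tw(n,m)/(n-1)$. Along any sequence of pairs $(n,m)$, this ratio is bounded if and only if $\mb=O(n^{3/2})$. In case (b),
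\begin{equation*}
\Tw(n,m)=(n-\sqrt{2m})^2+O(n).
\end{equation*}
\end{cor}
\begin{proof}
We always have $T_{\min}(G)\ge n-1$, with equality when $G$ has a Hamiltonian path. This gives the first claim. In case (a), both $\Tw$ and $\mb$ have order $n^2$. In case (b), we have $t<n/2$ and $0\le j<n$. Thus $\Tw=t^2+O(n)$ and $\sqrt{2m}=n-t+O(1)$, while Eq. \eqref{eq:mk} gives $tn/2\le\mb\le(t+1)n$. The other claims follow.
\end{proof}

\section{Submodular Maximization}
\label{sec:sub}

Suppose that actions are subsets of a ground set, and that $\mathrm W$ is a normalized, monotone, submodular function of their union. The greedy solution is then within a factor $1/2$ of optimal under every ordering \cite{fnw}. The agents can therefore use a preassigned order, such as that of their identifiers, without weakening this guarantee.

Theorem \ref{thm:worst} gives the exact cost of doing so. A deadline of $\Delta$ steps is met for every connected placement of $m$ links and every preassigned order if and only if $\Tw(n,m)\le\Delta$. In comparison, the distributed depth-first ordering of \cite{kgm} finishes within $2n-2$ steps on every network. A preassigned order matches that guarantee up to a constant factor only when $O(n^{3/2})$ links are missing. For instance, a network with $90\%$ of all possible links can still require a quadratic number of steps.

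\section{Conclusion}
\label{sec:conc}

We have determined the largest communication time of the greedy algorithm, under both the best and the worst ordering, for every number of agents and links. Under the worst ordering, the guarantee is $\floor{n^2/2}-1-2s$ up to a link density of about one quarter, and $(n-\sqrt{2m})^2+O(n)$ beyond it, with an exact formula throughout. The corresponding question for directed networks with a given number of links is left for future work.

\appendix

We first bound the time by counting missing links around a largest cluster. This count proves Proposition \ref{prop:cluster} when the cluster is large, and an induction covers the remaining graphs. We then deduce Theorem \ref{thm:worst}.

Fix a connected graph $G$ and an ordering $\pi$, and let $X=T(G,\pi)-(n-1)$. Each vertex lies in at most two handoffs, and the handoffs contain no cycle. The closed neighborhood of $x$ is denoted by $\nd[x]$, and it is always a cluster. The number of non-edges inside a set $S$ is $\mb(S)$.

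Let $B$ be a largest cluster and $b=|B|=n-\kappa$. The \emph{depth} of $x$ is $f(x)=d(x,B)$. Let $U$ be the set of vertices of depth one, and put $\alpha=|U|$, $C=B\cup U$, $F=\sum_xf(x)$ and
\begin{align*}
\eta&=\mb(C)-\alpha b,\\
R&=\mb-\kappa(b-1)=\binom\kappa2+m_\kappa-m .
\end{align*}
Note that $R$ does not depend on the choice of $B$. No depth is skipped, so $F\le\alpha-1+\binom{\kappa-\alpha+2}{2}$. In particular,
\begin{equation}\label{eq:F}
F\le\begin{cases}
\binom{\kappa+1}{2}&\text{always},\\[2pt]
\binom\kappa2+1&\text{if }\alpha=2,\\[2pt]
\binom\kappa2&\text{if }\alpha\ge3.
\end{cases}
\end{equation}

Every pair satisfies $d(x,y)\le f(x)+f(y)+2$, and we call the pair \emph{tight} if equality holds. Let $\theta$ be the number of tight handoffs, and let $\theta'$ be the number of handoffs with $d(x,y)\le f(x)+f(y)$. Summing over the handoffs gives
\begin{equation}\label{eq:X}
X\le2F+\theta-\theta'.
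\end{equation}

A vertex $u$ with $f(u)\ge2$ is adjacent to no vertex of depth at most $f(u)-2$. It therefore has at least $b+f(u)-2$ non-neighbors of smaller depth. We call $u$ \emph{lean} if it has exactly this many, and let $\mu\le\kappa-\alpha$ be the number of lean vertices. Counting non-edges gives $\mb\ge\kappa b+\eta+F-\kappa-\mu$, that is,
\begin{equation}\label{eq:R}
R\ge F+\eta-\mu .
\end{equation}
If $u$ is lean, then either $f(u)=2$ and $u$ is adjacent to all of $U$, or $\alpha=1$. In both cases $U$ is a cluster and $d(u,p)=f(u)-1$ for all $p\in U$. Consequently, if $u$ is lean and $uy$ is tight with $y\in B$, then $y$ is far from every vertex of $U$.

\begin{lem}\label{lem:core}
Let $L$ be a matching of far pairs between $U$ and $B$. There is a matching $L^*$ of such pairs whose set $B_0$ of ends in $B$ includes those of $L$, with the following properties. Put $S=U\cup B_0$, $O=B\setminus B_0$ and $\tau(x)=|S\setminus\nd[x]|$. Then $\tau(x)\ge\alpha$ for all $x$, and
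\begin{equation}\label{eq:eta}
\eta\ge\mb(O)+\sum_{x\in O}(\tau(x)-\alpha)\ge0 .
\end{equation}
If $\eta=0$, then $L^*$ covers $U$, the set $O$ is a clique, and for every $x\in C$ the set $\nd[x]$ contains exactly one end of each pair of $L^*$.
\end{lem}
\begin{proof}
Enlarge $L$ by augmenting paths to a maximum matching $L^*$ in the bipartite graph of far pairs between $U$ and $B$. Fix $x$ and let $J=\nd[x]\cap U$. For $J'\subseteq J$, let $\Gamma$ be the set of vertices of $B$ that are far from some vertex of $J'$. Then $(B\setminus\Gamma)\cup J'$ is a cluster, so $|\Gamma|\ge|J'|$. By Hall's theorem, some matching covers $J$.

The Mendelsohn--Dulmage theorem \cite{md} states that if a subset of each side of a bipartite graph can be covered by a matching, then a single matching covers both subsets. We apply it to $J$ and $B_0$. Since $L^*$ is maximum, the resulting matching has no ends in $B\setminus B_0$. The partners of $J$ thus lie in $B_0\setminus\nd[x]$, and $\tau(x)\ge(\alpha-|J|)+|J|=\alpha$.

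Finally, $\mb(C)=\mb(O)+\sum_{O}\tau(x)+\frac12\sum_{S}\tau(x)$, so
\begin{align*}
\eta={}&\mb(O)+\sum_{x\in O}(\tau(x)-\alpha)\\
&+\tfrac12\sum_{x\in S}(\tau(x)-\alpha)+\tfrac12\alpha(\alpha-|B_0|).
\end{align*}
All terms are nonnegative, which proves Eq. \eqref{eq:eta}. If $\eta=0$, they all vanish. Then $|B_0|=\alpha$, and for $x\in C$ the set $\nd[x]$ contains $\alpha$ vertices of $S$, at most one from each pair.
\end{proof}

\begin{lem}\label{lem:near}
If $U$ is a cluster, then $X\le2R+2\kappa$. The inequality is strict if some handoff has both ends outside $B$.
\end{lem}
\begin{proof}
Two vertices outside $B$ can be joined through $U$, so they satisfy $d(x,y)\le f(x)+f(y)$. Split the handoffs alternately into two matchings. By Eqs. \eqref{eq:X} and \eqref{eq:R}, it suffices to show that each such matching $M$ has at most $\kappa-\mu+\eta$ tight pairs.

At most $\kappa-\alpha-\mu$ pairs of $M$ contain a non-lean vertex of depth at least two. Every other tight pair joins a vertex of $B$ to a vertex that is in $U$, is lean, or is in $B$. Apply Lemma \ref{lem:core}, taking for $L$ the tight pairs of $M$ between $U$ and $B$. At most $\alpha$ pairs of $M$ meet $B_0$, and they include all of $L$.

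Each remaining tight pair is either a non-edge inside $O$, or joins a lean vertex to some $y\in O$ that is far from all of $U$. For the second kind, fix one vertex $z\in B$ with a neighbor in $U$, so that $z\notin\nd[y]$. If $z\in B_0$, then $\tau(y)\ge\alpha+1$. If $z\in O$, then $yz$ is a non-edge inside $O$ that is not in $M$. The remaining pairs therefore make distinct contributions to Eq. \eqref{eq:eta}, and there are at most $\eta$ of them.
\end{proof}

\begin{lem}\label{lem:far}
If $U$ is not a cluster, then $X\le2R+n-2$.
\end{lem}
\begin{proof}
Suppose that $X\ge2R+n-1$. There are no lean vertices, so Eqs. \eqref{eq:X} and \eqref{eq:R} force $\eta=0$ and $\theta=n-1$. In particular, $B$ is not of the form $\nd[v]$, because a handoff at $v$ would not be tight. This conclusion holds for every largest cluster whose depth-one vertices include a far pair.

Let $p,p'\in U$ be far. Apply Lemma \ref{lem:core} with $L=\emptyset$, and let $y,y'$ be the partners of $p,p'$ in $L^*$. Since $\eta=0$, the vertex $p$ is adjacent to $y'$, and $p'$ is adjacent to $y$. As $y$ is far from $p$, the vertices $y,y'\in B$ are not adjacent. They thus have a common neighbor $x\in C$, which lies outside $\nd[p]\cup\nd[p']$.

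If $x\in S$, then both $\nd[p]$ and $\nd[p']$ contain its partner, which is impossible. So $x\in O$, and $\nd[x]$ contains $O$ and $\alpha$ vertices of $S$. Hence $\nd[x]$ is a largest cluster. The far vertices $p,p'$ have depth one with respect to it, which contradicts the first paragraph.
\end{proof}

\begin{lem}\label{lem:thin}
If $\alpha\le2$ and $i=m_\kappa-m$, then
\begin{equation*}
X\le\kappa(\kappa+1)+i+\min\{i,\kappa\}.
\end{equation*}
\end{lem}
\begin{proof}
Since $R=\binom\kappa2+i$, the claim consists of the two inequalities
\begin{align}
X&\le R+2\kappa+\binom{\kappa+1}{2},\label{eq:one}\\
X&\le2R+2\kappa.\label{eq:two}
\end{align}
By Eqs. \eqref{eq:X} and \eqref{eq:R}, we have $X\le R+F+\mu+\theta-\eta$. In view of Eq. \eqref{eq:F} and $\mu\le\kappa-\alpha$, Eq. \eqref{eq:one} follows if $\theta-\eta$ is at most $0$, $\kappa+1$ and $2\kappa+1$ for $\alpha=0,1,2$, respectively. For $\alpha=0$, this holds because $\theta\le\mb=\eta$.

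\emph{Eq. \eqref{eq:one} for $U=\{p\}$.} Let $A$ be the set of neighbors of $p$ in $B$, and let $Q$ be the set of vertices of $B$ far from $p$. The set $Q$ is nonempty because $B$ is largest. All pairs between $A$ and $Q$ are non-edges, and $\eta=\mb(B)-|A|$.

A tight handoff not inside $B$ joins $V\setminus B$ to $Q$. The number of handoffs joining $Q$ to $A\cup(V\setminus B)$ is at most $2|Q|$. Since they form a forest, it is also at most $\kappa+|A|+|Q|-1$. The other tight handoffs number at most $\mb(B)-|A||Q|=\eta-|A|(|Q|-1)$. If $|Q|=1$, we obtain $\theta\le\eta+2\le\eta+\kappa+1$. If $|Q|\ge2$, then $|A|(|Q|-1)\ge|A|+|Q|-2$, and again $\theta\le\eta+\kappa+1$.

\emph{Eq. \eqref{eq:one} for $U=\{p,p'\}$.} At most $2(\kappa-2)$ handoffs have an end outside $C$. It thus suffices to show that the number $\theta_C$ of tight handoffs inside $C$ satisfies
\begin{equation}\label{eq:five}
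\theta_C\le\eta+5 .
\end{equation}
Let $e\le4$ be the number of these that meet $U$.

Suppose that $e\le3$. Then the tight handoffs between $U$ and $B$ contain a matching $L$ with $|L|\ge e-1$. (If $pp'$ is one of three such handoffs, the other two are disjoint because there is no cycle.) Apply Lemma \ref{lem:core} to $L$. At most $4-|L|$ handoffs inside $B$ meet $B_0$, and at most $\eta$ tight ones lie inside $O$. So $\theta_C\le e+4-|L|+\eta\le\eta+5$.

Suppose that $e=4$, so that each of $p,p'$ has two handoffs to far vertices of $B$. Let $A,A'$ be the sets of neighbors of $p,p'$ in $B$, labeled so that $|A|\ge|A'|$. Put $\delta=0$ if $p,p'$ are adjacent and $\delta=1$ otherwise. Then $\eta=\mb(B)+\delta-|A|-|A'|$. Hence Eq. \eqref{eq:five} holds if at least $|A|+|A'|-1-\delta$ non-edges inside $B$ are not handoffs.

Let $py_1,py_2$ be the handoffs at $p$. The $2|A|$ pairs between $A$ and $\{y_1,y_2\}$ are non-edges. At most two of them are handoffs, and at most one if $|A|=1$. This is enough unless $|A|=|A'|\ge2$ and $\delta=0$, in which case we need one more. There, choose a handoff $p'y_3$ with $y_3\notin\{y_1,y_2\}$. We have $y_3\notin A$, since $A$ is within distance two of $p'$. The pairs between $y_3$ and $A'$ are therefore new non-edges, and at most one of them is a handoff. This proves Eq. \eqref{eq:five}.

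\emph{Eq. \eqref{eq:two}.} By Lemma \ref{lem:near}, we may assume that $U=\{p,p'\}$ is a far pair. Then $\mu=0$, and it suffices to show that $\theta_C\le2\eta+4$. For $\eta\ge1$, this follows from Eq. \eqref{eq:five}.

For $\eta=0$, apply Lemma \ref{lem:core} and let $y'$ be the partner of $p'$, which is adjacent to $p$. If both $p$ and $p'$ have a neighbor in the clique $O$, then $O\cup\{p,p'\}$ contains no tight pair. Otherwise, by symmetry, $p'$ has no such neighbor. Then $y'$ is adjacent to all of $O$, and $O\cup\{p,y'\}$ contains no tight pair. In either case, two vertices meet all tight pairs inside $C$, so $\theta_C\le4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cluster}]
Let $k_0=\floor{(n-1)/2}$. For $k=\kappa$, Eq. \eqref{eq:cluster} says that $X\le2R+n-2$ for every ordering. For $k=k_0$, it says that
\begin{equation}\label{eq:law}
T_{\max}(G)+2s\le\floor{n^2/2}-1 .
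\end{equation}
The right side of Eq. \eqref{eq:cluster} is nonincreasing on $0\le k\le k_0$, so we may take $k=\min\{\kappa,k_0\}$. We use induction on $n$.

If $b\ge\kappa+2$, then $k=\kappa$ and $2\kappa\le n-2$, so Lemmas \ref{lem:near} and \ref{lem:far} give the claim. This covers $n\le4$. We may now assume that $b\le(n+1)/2$, and we must prove Eq. \eqref{eq:law}.

Let $G'$ be a connected induced subgraph on $n'\in\{n-2,n-1\}$ vertices. Distances in $G'$ are at least those in $G$, so its largest cluster has size $b'\le b$. By induction, $G'$ satisfies Eq. \eqref{eq:law} whenever $b'\le n'/2+1$.

\emph{Choice of ordering.} Among the orderings that attain $T_{\max}(G)$, choose $\pi$ so that the length $D$ of its longest handoff is maximal. We use block reversals, as in the 2-opt method \cite{croes}. Pairs involving $v_0$ or $v_{n+1}$ are to be omitted.

First, $D\ge3$. If not, take a far pair $v_i,v_l$ with $i<l$ and reverse the block $v_{i+1},\dots,v_l$. This replaces $v_iv_{i+1}$ and $v_lv_{l+1}$ by $v_iv_l$ and $v_{i+1}v_{l+1}$. The time does not decrease and a longer handoff appears, a contradiction.

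Second, neither end of a handoff $uw$ of length $D$ is a cut vertex. Suppose that $u$ is one. Reversing $\pi$ if necessary, let $u=v_i$ and $w=v_{i+1}$. Some neighbor $v_l$ of $u$ has $d(v_l,w)=D+1$. Reverse $v_l,\dots,v_i$ if $l<i$, and reverse $v_{i+1},\dots,v_{l-1}$ otherwise. This replaces $uw$ and $v_{l-1}v_l$ by $v_lw$ and $v_{l-1}u$. The first change gains one step and the second loses at most one, which gives the same contradiction.

For a handoff $uw$ of length $D$, put $Z=V\setminus(\nd[u]\cup\nd[w])$. Since $u$ and $w$ are far,
\begin{equation}\label{eq:deg}
(\deg u-1)+(\deg w-1)=n-4-|Z|.
\end{equation}
Let $x$ precede $u$ and let $y$ follow $w$ in $\pi$, when they exist.

\emph{Case 1: $G'=G-\{u,w\}$ is connected for some handoff $uw$ of length $D$.} Suppose first that $b'>n/2$. Then $b'=b=(n+1)/2$ and $\kappa=k_0$, and we may take $B$ to avoid $u$ and $w$. Lemma \ref{lem:far} or the strict form of Lemma \ref{lem:near} gives $X\le2R+n-2$, as required.

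Otherwise, $G'$ satisfies Eq. \eqref{eq:law}. We claim that deleting $u$ and $w$ from $\pi$ lowers the time by at most $2|Z|+6$. With Eq. \eqref{eq:deg}, this shows that $T_{\max}+2s$ drops by at most $2n-2=\floor{n^2/2}-\floor{(n-2)^2/2}$, which proves Eq. \eqref{eq:law}.

Let $P$ be a shortest $u$--$w$ path. It has $D-3$ vertices in $Z$, so $\varepsilon=|Z|-D+3\ge0$. The claimed bound is $2D+2\varepsilon$. If $x$ or $y$ does not exist, the loss is at most $2D$. Otherwise it is at most $D+\Lambda$, where
\begin{equation*}
\Lambda=d(x,u)+d(w,y)-d(x,y)\le d(x,u)+d(x,w).
\end{equation*}
Only $\varepsilon$ vertices lie outside $P\cup\nd[u]\cup\nd[w]$, so $x$ is within distance $\varepsilon$ of this set. There are three possibilities.
\begin{itemize}
\item If $x$ is within $\varepsilon$ of $P$, then $\Lambda\le D+2\varepsilon$.
\item If $x$ is within $\varepsilon$ of $\nd[u]$, then $\Lambda\le(\varepsilon+1)+D-1$.
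\item If $x$ is within $\varepsilon$ of $\nd[w]$, then $\Lambda\le D+\varepsilon+1$.
\end{itemize}
Thus $\Lambda>D+2\varepsilon$ would force $\varepsilon=0$, $\Lambda=D+1$ and $d(x,u)=D$. By symmetry $d(w,y)=D$, and so $d(x,y)=D-1$. The $D-2$ interior vertices of a shortest $x$--$y$ path are then at distance at least two from both $u$ and $w$. They all lie in $Z$, contradicting $\varepsilon=0$. This proves the claim.

\emph{Case 2: removing the two ends of any handoff of length $D$ disconnects $G$.} Let $uw$ be the first such handoff in $\pi$. Since neither end is a cut vertex, each component of $G-\{u,w\}$ has neighbors of both. A shortest $u$--$w$ path through a given component has at least $D-3$ vertices in $Z$. Hence $|Z|\ge2D-6$.

For $v\in\{u,w\}$, let $c_v$ be the decrease in the time when $v$ alone is deleted from $\pi$, with distances measured in $G$. Since $uw$ is the first longest handoff, $c_u\le2D-2$. Also $c_w\le2D-1$, with equality only if $d(w,y)=D$ and $y$ is adjacent to $u$.

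If equality holds, then $G-\{w,y\}$ is disconnected. Let $K$ be a component of it that does not contain $u$. It has neighbors of both $w$ and $y$, but none of $u$. A shortest $y$--$w$ path through $K$ thus has at least $D-2$ vertices in $K\cap Z$. The set $K\cup\{y\}$ lies in a single component of $G-\{u,w\}$, and another component supplies $D-3$ more vertices of $Z$. So $|Z|\ge2D-5$.

In all cases, $\lceil c_u/2\rceil+\lceil c_w/2\rceil\le|Z|+4$. By Eq. \eqref{eq:deg}, some $v\in\{u,w\}$ satisfies
\begin{equation*}
\lceil c_v/2\rceil+\deg v-1\le\floor{n/2}.
\end{equation*}
The graph $G-v$ is connected and has $b'\le(n-1)/2+1$, so it satisfies Eq. \eqref{eq:law}. Therefore
\begin{align*}
T_{\max}(G)+2s&\le\floor{(n-1)^2/2}-1+2\floor{n/2}\\
&=\floor{n^2/2}-1.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:worst}]
\emph{Upper bounds.} By Eq. \eqref{eq:mk}, Proposition \ref{prop:cluster} can be written as
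\begin{equation}\label{eq:deep}
X\le k(k-1)+n-2+2(m_k-m)
\end{equation}
for $k\le\min\{\kappa,k_0\}$. We claim that if instead $\kappa<k\le k_0$ and $m\le m_k$, then
\begin{equation}\label{eq:shallow}
X\le k(k-1)+n-2+\min\{m_k-m,1\}.
\end{equation}
Indeed, Eqs. \eqref{eq:F} and \eqref{eq:X} give $X\le k(k-1)+n-1$, and equality requires $\kappa=k-1$ and $\alpha\le1$. If also $m=m_k$, then Lemma \ref{lem:thin} applies with $i=n-k-1$. It gives $X\le k(k-1)+n-2$, so equality is impossible. This proves the claim.

The hypothesis of (a) is equivalent to $m\le m_{k_0}$. By Eq. \eqref{eq:deep} or \eqref{eq:shallow}, according to the value of $\kappa$, the bound in Eq. \eqref{eq:deep} holds with $k=k_0$. This bound is Eq. \eqref{eq:law}, as required.

In (b), we have $t+1\le k_0$ and $0\le j\le n-t-3$. There are three cases.
\begin{itemize}
\item If $\kappa<t$, then Eq. \eqref{eq:shallow} with $k=t$ gives $X\le\Psi$.
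\item If $\kappa=t$ and $\alpha\le2$, then Lemma \ref{lem:thin} gives $X\le\Phi$. If $\kappa=t$ and $\alpha\ge3$, then Eqs. \eqref{eq:F} and \eqref{eq:X} give $X\le t(t-1)+n-1$. When $j=0$, Eq. \eqref{eq:deep} with $k=t$ improves this by one. So $X\le\Psi$.
\item If $\kappa>t$, then Eq. \eqref{eq:deep} with $k=t+1$ gives
\begin{equation*}
X\le t(t+1)+2j-(n-2t-2).
\end{equation*}
Here $n-2t-2>0$ and $j-(n-2t-2)<t$, so $X\le\Phi$.
\end{itemize}

\emph{Attainment in (a).} Let $h=\floor{n/2}$ and start from the line
\begin{equation*}
z_{n-1-h},\dots,z_1,\ o=x_0,\ x_1,\dots,x_h .
\end{equation*}
List the $\binom h2$ chords $x_ix_l$ with $l\ge i+2$ in decreasing order of $i$, and add the first $s$ of them. Adding $x_ix_l$ lowers $d(o,x_l)$ from $i+2$ to $i+1$ and changes no other distance from $o$. Hence $\sum_vd(o,v)=\floor{n^2/4}-s$.

Order the vertices as $x_1,z_1,x_2,z_2,\dots$, with $o$ last. Every handoff passes through $o$, so the time is
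\begin{equation*}
2\sum_vd(o,v)-1=\floor{n^2/2}-1-2s.
\end{equation*}
The original line is a Hamiltonian path.

\emph{Attainment in (b).} Let $2k\le n-3$ and $q=n-k-1$. Take a clique on $o,y_1,\dots,y_q$ with a tail $o,p_1,\dots,p_k$. This graph has $m_k$ edges, and the ordering
\begin{equation*}
o,\ y_1,p_1,\ y_2,p_2,\ \dots,\ y_k,p_k,\ y_{k+1},y_{k+2},\dots,y_q
\end{equation*}
has $X=k(k+1)$. Now delete the first $i\le q$ edges of the list
\begin{equation*}
oy_1,\dots,oy_{k+1},\ y_{k+1}y_{k+2},\dots,y_{q-1}y_q .
\end{equation*}
Each of the first $k$ deletions lengthens two handoffs, and each later one lengthens one. Thus $X\ge k(k+1)+i+\min\{i,k\}$.

The resulting graph has a Hamiltonian path. For $k\ge1$, follow $p_k,\dots,p_1,o$, then $y_q,y_{q-2},\dots$ through the indices above $k$, then $y_1,\dots,y_k$, and finally $y_{q-1},y_{q-3},\dots$ through the indices above $k$. For $k=0$ and $n\ge4$, follow $y_1,y_3,\dots$, then $o,y_2,y_4,\dots$. For $n=3$, only the triangle is needed.

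Taking $k=t$ and $i=j$ gives $m$ edges and $X\ge\Phi$. For $t\ge1$, taking $k=t-1$ and $i=n-t-1+\min\{j,1\}$ gives $m_t-\min\{j,1\}\ge m$ edges and $X\ge\Psi$. Any excess edges can be deleted outside the Hamiltonian path, which does not decrease the time. Both bounds are therefore attained.
\end{proof}

\end{document}
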